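# A Temporally-Consistent Bayes Rule for Survival Beyond the Follow-Up Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn survival distributions over $K$ steps from $N$ Markov sequences that are each followed for only $L=K/m$ steps. We introduce a version of Bayes' rule that uses its own forecast at the last observed state as soft evidence. If the sampled population is in steady state, the rule satisfies the classical Kullback–Leibler risk bound for Bayes mixtures, multiplied by $m$. This holds for any prior on any class of models with positive outcome probabilities, well-specified or not. The factor cannot be lowered by any estimator in the worst-case approximation error or cumulative estimation error. We also find the exact factor for growing and shrinking populations. Without steady state, we prove risk at most $Cm\log M/N$ when the truth is one of $M$ models and transition probabilities are at most $C$ times a known sampling distribution. No result assumes convexity or Bellman completeness, and no bound depends on the number of states.

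## 1 Introduction

Survival predictions are often needed over horizons longer than the study that informs them. A clinic may want ten-year prognoses after one year of follow-up. A subscription service may want annual retention curves from one month of logs. Regressing observed outcomes on covariates cannot provide these, because the likelihood involves no hazard beyond the end of follow-up.

Sequences of states offer a way forward. The state in which one individual leaves the study resembles the state in which another entered it, so short sequences can be linked into long ones. Maystre and Russo [10] turn this idea into an algorithm, temporally-consistent survival regression (TCSR), intended for use with any parametric model. They prove that it converges for separable log-linear models, and they support its statistical benefits by experiment. Two questions remain. Can temporal consistency be made statistically sound for an arbitrary class of models? If so, how much is a short sequence worth, compared to a complete one?

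We answer both. The obstacle is that a bootstrapped target need not belong to the model class, even if the truth does. We therefore never project onto the class. We maintain a distribution over models and update it once per sequence, by averaging the Bayesian posterior over the outcomes predicted at the sequence's last state.

For $M$ candidate models and a population in steady state, the resulting estimate $\hat q$ satisfies

$$\mathbf E\,R(\hat q)\;\le\;\frac KL\left[\min_\theta R(q_\theta)+\frac{\log M}{N}\right],$$

where $R$ is the Kullback–Leibler (KL) error of the whole conditional survival distribution (Theorem 2). For a well-specified class, this is the usual guarantee for $NL/K$ individuals followed to the horizon. It depends on the design only through the total follow-up time $NL$.

We then replace steady state by a bound on transition probabilities, for finite well-specified classes (Theorems 4 and 5). Lower bounds show that the price we pay for short follow-up is unavoidable (Theorem 6).

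**Organization of the paper.** We first review related work. Section 2 sets up the problem. Section 3 develops the algorithm and its guarantees, Section 4 gives lower bounds, and Section 5 concludes. Complete proofs are in Appendix A.

### 1.1 Related work

Consistency between predictions made at different times was formalized by Jewell and Nielsen [9]. Landmarking [17] does not impose it. TCSR [10] uses it as a training signal, and has been extended to deep networks [18] and to sequence classification [11]. The statistical theory for these methods is tabular and asymptotic [5, 11].

In reinforcement learning (RL), our problem is distributional policy evaluation. The closest guarantee for general classes is due to Wu et al. [19]. They bound the squared total-variation error of the return distribution by a coverage constant times $K^3\log M/N$, up to logarithms. Their coverage condition is milder than our A2, but they assume *Bellman completeness*: the class must contain the backup of each of its members. Without completeness, coverage and a well-specified class do not suffice in general [6].

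Several results avoid completeness for other targets. For linear value functions and stationary data, Tsitsiklis and Van Roy [14] bound the inflation of the approximation error, and Mou et al. [12] show that inflation is unavoidable. Xie and Jiang [20] introduce the condition that we call A2, and solve control problems to accuracy $\epsilon$ with order $\epsilon^{-4}$ samples. Recent work selects value functions and occupancy ratios by tournaments [16], and estimates occupancy ratios in generalized KL error [15]. We know of no earlier result that learns conditional outcome distributions from short sequences, over arbitrary classes, with error linear in the horizon.

Our algorithm uses known ingredients. Averaging a posterior over uncertain evidence is Jeffrey's rule [8]. The case $L=K$ of Theorem 2 is the classical bound for averaged Bayes mixtures [1, 21]. Weighting models by state-dependent stakes follows the specialists framework [7]. Reading weights as the wealth of Kelly bettors follows [3]. Beuoy [2] revalues such wealth as forecasts evolve, and compares forecasters in this way by simulation. Our contribution is the use of these updates for bootstrapping, together with the upper and lower bounds.

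## 2 Preliminaries

We consider a time-homogeneous Markov chain on $\mathcal X\cup\{\varnothing\}$, where $\varnothing$ is absorbing, and we let $T$ be the hitting time of $\varnothing$. The set $\mathcal X$ is finite but arbitrarily large. We observe independent sequences $s_1,\dots,s_N$. Each has the form $s=(x_0,\dots,x_L)$ with $x_0$ drawn from a distribution $\mu$ on $\mathcal X$. The horizon is $K=mL$ for an integer $m\ge1$.

Let $P(x,x')=\mathbf P[x_L=x'\mid x_0=x]$ for $x,x'\in\mathcal X$. This matrix is substochastic. For a function $f$ on $\mathcal X$, we write $\mu f=\sum_x\mu(x)f(x)$ and $Pf(x)=\sum_{x'}P(x,x')f(x')$.

**Models and forecasts.** For $j=0,\dots,m$, let $q^\star_j(\cdot|x)$ be the law of $\min\{T,jL+1\}$ given $x_0=x$. A *model* $q_\theta$ specifies a distribution $q_{\theta,m}(\cdot|x)$ on $\{1,\dots,K+1\}$ for each $x$, measurably in $\theta$. Merging the outcomes above $jL$ gives $q_{\theta,j}$.

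Throughout, models give positive probability to every outcome, as the discrete-time Cox model does. A class is *well-specified* if it contains $q^\star$. A *forecast* $r$ is any family of positive distributions $r_j(\cdot|x)$ on $\{1,\dots,jL+1\}$.

With $H(u,v)=1-\sum_y\sqrt{u(y)v(y)}$ denoting squared Hellinger distance, the errors of a horizon-$K$ prediction $q$ are

$$R(q)=\sum_x\mu(x)\,\mathrm{KL}\big[q^\star_m(\cdot|x)\,\|\,q(\cdot|x)\big],\qquad R_H(q)=\sum_x\mu(x)\,H\big(q^\star_m(\cdot|x),q(\cdot|x)\big).$$

Recall that $R\ge 2R_H$.

**Targets.** As in TCSR, a forecast $r$ and a sequence $s$ define a target distribution for each $j\ge1$:

$$\overleftarrow r_j(y|s)=\begin{cases}\mathbf 1\{y=T\}&\text{if }T\le L,\\ \mathbf 1\{y>L\}\,r_{j-1}(y-L\,|\,x_L)&\text{otherwise.}\end{cases}$$

Applied to $q^\star$, this construction gives the conditional law of the outcome given $s$, by the Markov property. Hence

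$$\mathbf E\big[\overleftarrow q^{\,\star}_j(\cdot|s)\,\big|\,x_0=x\big]=q^\star_j(\cdot|x).\tag{1}$$

### 2.1 Sampling conditions

Sequences can be linked only if they end in states where others begin. Each upper bound uses one of two conditions.

**Assumption A1** (Bounded growth). *For some $\lambda>0$, we have $\mu P\le\lambda\mu$ entrywise.*

Suppose that individuals join a population with a fixed distribution of initial states, and that the inflow has always changed by a factor $\lambda$ per $L$ steps. Then a cross-section of those at risk satisfies A1. Indeed, the population $L$ steps later is $\lambda$ times the current one, and it includes the current survivors. Steady state corresponds to $\lambda=1$. We define

$$\Gamma=1+\lambda+\dots+\lambda^{m-1}.$$

**Assumption A2** (Bounded transitions). *For some $C\ge1$, we have $P(x,x')\le C\mu(x')$ for all $x'$ and all $x$ with $\mu(x)>0$.*

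A2 allows enrollment far from steady state. It implies A1 with $\lambda=C$, but that gives a $\Gamma$ exponential in $m$.

## 3 Methodology

We present the update and its key property in Section 3.1. We then apply it under A1 (Section 3.2) and under A2 (Section 3.3).

### 3.1 A temporally-consistent Bayes rule

Suppose that $r$ is the predictive distribution under the current weights. If outcome $y$ were observed, Bayes' rule would multiply the weight of $\theta$ by $q_{\theta,j}(y|x_0)/r_j(y|x_0)$. We average this factor over the target:

$$Z_j(\theta;r,s)=\sum_y\overleftarrow r_j(y|s)\,\frac{q_{\theta,j}(y|x_0)}{r_j(y|x_0)}.\tag{2}$$

TCSR averages *log*-likelihoods over the target. Averaging likelihood ratios instead is what makes our analysis possible.

Each model divides its weight among the horizons through *stakes* $a_j(\theta,x)\ge0$ with $\sum_{j=1}^ma_j(\theta,x)\le1$. Given weights $w$, we say that a forecast $r$ *clears* the stakes if

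$$\int a_j(\theta,x)\,\big[q_{\theta,j}(\cdot|x)-r_j(\cdot|x)\big]\,w(d\theta)=0\qquad\text{for all }j\ge1\text{ and all }x.\tag{3}$$

If the stakes do not depend on $\theta$, the mixture $r_j=\int q_{\theta,j}\,w(d\theta)$ clears them.

---

**Algorithm 1** Temporally-consistent Bayes rule.

**Require:** sequences $s_1,\dots,s_N$, models $\{q_\theta\}$, prior $w_0$.

1. **for** $n=0,\dots,N-1$ **do**
2. &emsp; Before reading $s_{n+1}$, choose stakes $a^n$ and a forecast $r^n$ that clears them under $w_n$.
3. &emsp; Read $s_{n+1}$, and let $x_0$ be its initial state.
4. &emsp; $w_{n+1}(d\theta)\leftarrow w_n(d\theta)\,\big\{1+\sum_j a^n_j(\theta,x_0)\,[Z_j(\theta;r^n,s_{n+1})-1]\big\}$
5. **return** $\hat q=\frac1N\sum_{n<N}r^n_m$

---

Define the pointwise errors of the forecast and of a model by

$$D^n_j(x)=\mathrm{KL}\big[q^\star_j(\cdot|x)\|r^n_j(\cdot|x)\big],\qquad e_{\theta,j}(x)=\mathrm{KL}\big[q^\star_j(\cdot|x)\|q_{\theta,j}(\cdot|x)\big].$$

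Note that $D^n_0=0$. Let $W(\theta)$ be the product of the $N$ multipliers in Line 4.

**Proposition 1.** *Every $w_n$ is a probability measure, and for every $\theta$,*

$$\mathbf E\log W(\theta)\ \ge\ \sum_{n<N}\mathbf E\sum_{j=1}^m\sum_x\mu(x)\,a^n_j(\theta,x)\,\big[D^n_j(x)-PD^n_{j-1}(x)-e_{\theta,j}(x)\big].\tag{4}$$

*Sketch of proof.* Normalization follows from (3). For (4), we change measure in (2) from the forecast's target to the true target, and apply Jensen's inequality and (1). ∎

In words, the true model gains log-weight whenever the forecast's error at the start of a sequence exceeds its expected error at the end. We choose stakes for which these differences telescope over $j$. The true model's weight cannot exceed one, so the total error must be small.

### 3.2 Populations with bounded growth

The following quantity is the classical risk bound for averaged Bayes mixtures with complete follow-up:

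$$\mathcal B_N=\inf_\rho\left\{\int R(q_\theta)\,\rho(d\theta)+\frac{\mathrm{KL}[\rho\|w_0]}{N}\right\}.$$

The infimum is over probability measures on the class.

**Theorem 2.** *Assume A1. Run Algorithm 1 with stakes $a_j=\lambda^{m-j}/\Gamma$ and mixture forecasts. For every class and every prior,*

$$\mathbf E\,R(\hat q)\ \le\ \frac1N\sum_{n<N}\mathbf E\,R(r^n_m)\ \le\ \Gamma\,\mathcal B_N.$$

*In particular, a uniform prior on $M$ models gives the bound $\Gamma\,[\min_\theta R(q_\theta)+\log M/N]$.*

*Sketch of proof.* A1 gives $\mu PD^n_{j-1}\le\lambda\,\mu D^n_{j-1}$, so the forecast errors in (4) telescope to $R(r^n_m)/\Gamma$. ∎

The rule needs neither $\mu$ nor $P$, and it has no step size. For a finite class, it takes $O(MmK)$ operations per sequence once the models are evaluated.

**Corollary 3.**

*a) Assume A1. Let $\theta$ range over the unit ball of $\mathbf R^d$, and let the hazard log-odds be $G$-Lipschitz in $\theta$ at every state and time. With a uniform prior, the estimate of Theorem 2 satisfies*

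$$\mathbf E\,R(\hat q)\le\Gamma\left[\min_\theta R(q_\theta)+\frac{1+d\log(1+2GKN)}{N}\right].$$

*b) Assume A1 with $\lambda=1$. Suppose that $\kappa=\mathbf P[T\le L]>0$, and let $\nu=(\mu-\mu P)/\kappa$. For any class and prior, the stakes $a_j=\mathbf 1\{j=m\}$ with mixture forecasts give*

$$\mathbf E\sum_x\nu(x)\,\mathrm{KL}\big[q^\star_m(\cdot|x)\|\hat q(\cdot|x)\big]\le\mathcal B_N/\kappa.$$

Part *a* covers Cox models and neural hazard models with bounded features and weights. In part *b*, for a steady-state population, $\nu$ describes those who joined during the last window. For $M$ models that include the truth and a uniform prior, their error is at most $\log M$ divided by the expected number of observed events. This holds however long the horizon is.

### 3.3 Cohorts far from steady state

Under A2, we let each model place its stakes where it disagrees most with the forecast. For $f\ge0$, define

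$$\|f\|_C=\max\{\nu f:\ \nu\text{ is a probability distribution with }\nu\le C\mu\}\ \ge\ \mu f.$$

For each $n$ and $j$, choose a saddle point of

$$\min_{r_j}\ \max_{(\nu_{\theta,j})_\theta}\ \sum_\theta w_n(\theta)\sum_x\nu_{\theta,j}(x)\,\mathrm{KL}\big[q_{\theta,j}(\cdot|x)\|r_j(\cdot|x)\big].\tag{5}$$

Here $r_j(\cdot|x)$ ranges over the convex hull of the models' predictions at $x$, and each $\nu_{\theta,j}$ ranges over probability distributions bounded by $C\mu$. Use $r_j$ as the forecast. Use the stakes $a_j(\theta,x)=\nu_{\theta,j}(x)/(Cm\,\mu(x))$, set to zero where $\mu(x)=0$.

**Theorem 4.** *Assume A2, with $C$ and $\mu$ known. For a well-specified class of $M$ models and a uniform prior, Algorithm 1 with these choices satisfies*

$$\mathbf E\,R(\hat q)\ \le\ \mathbf E\,\big\|\mathrm{KL}[q^\star_m\|\hat q]\big\|_C\ \le\ \frac{Cm\log M}{N}.$$

*Sketch of proof.* The minimization in (5) yields (3). The maximization makes the true model collect $\|D^n_j\|_C$, and A2 ensures that it pays at most $\|D^n_{j-1}\|_C$. ∎

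A pairwise version of the argument does not need $\mu$. It also selects a member of the class, and it holds with high probability.

**Theorem 5.** *Consider a well-specified class of $M$ models, and let $\delta\in(0,1)$. The procedure of Appendix A.2, which uses $\lambda$ or $C$ but not $\mu$, returns a member $\hat q$ of the class such that, with probability at least $1-\delta$:*

*a) under A1, $R_H(\hat q)\le2\Gamma\log(M/\delta)/N$;*

*b) under A2, $R_H(\hat q)\le8mb\log(M/\delta)/N$, provided that $N\ge b=\lceil C\log(m+1)\rceil$.*

*Sketch of proof.* We build a bootstrapped likelihood ratio for each pair of models. Its mean obeys a Hellinger analogue of (4). A tournament, as in estimation by testing [4], finishes the argument. ∎

### 3.4 Connections to RL & extensions

**Unknown growth rate.** The prior can be placed on pairs $(\theta,\lambda')$, with $\lambda'$ in a countable grid and stakes determined by $\lambda'$. The stake-weighted mixture satisfies (3). Since (4) holds for each pair separately, Theorem 2 holds for every grid value that satisfies A1. The only change is that $\mathrm{KL}[\rho\|w_0]$ increases by the negative log-prior of that value.

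**Scalar value functions.** We can replace the outcome at horizon $j$ by $\mathbf 1\{T>jL\}$. The target is then a point mass at $0$ if $T\le L$, and $r_{j-1}(\cdot|x_L)$ otherwise. The proofs for well-specified classes are unchanged, and a model only has to specify the scalars $\mathbf P[T>jL\mid x_0=x]$. By Pinsker's inequality, Theorem 4 gives mean squared error at most $Cm\log M/(2N)$. This is an $\epsilon^{-2}$ rate for evaluation with known $\mu$, to be compared with the $\epsilon^{-4}$ rate for control in [20].

**Non-Markov features.** The rule of Theorem 2 sees states only through the models' predictions. The Markov state can therefore be latent, with models that depend on observed features. What the features miss is counted in $R(q_\theta)$.

## 4 Lower bounds

A simple chain explains the factor $\Gamma$. The *ring* has states $0,\dots,K-1$, and state $i>0$ moves to $i-1$. State $0$, the *gate*, moves to $K-1$ with probability $\beta$ and to $\varnothing$ otherwise. Set $\mu(iL)=\lambda^i/\Gamma$ for $i=0,\dots,m-1$. Then A1 holds whenever $\beta\le\beta_0=\min\{1,\lambda^m\}$.

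Every individual passes the gate exactly once before the horizon, so every prediction depends on $\beta$. Only a fraction $1/\Gamma$ of individuals pass it during follow-up.

**Theorem 6.** *Fix $L$, $m$, $\lambda$, $C$ and $\eta>0$. Estimators may use $\mu$ and the class, and need not return a member of the class.*

*a) For every $M\ge2$, there are $M$ models and an $N$ such that every sequence of estimators $\hat q_n$, using $n$ sequences each, has $\sum_{n<N}\mathbf E\,R(\hat q_n)\ge\Gamma\log M-\eta$ on some well-specified instance satisfying A1.*

*b) For every $d\ge1$ and $N\ge d\Gamma/(2\beta_0)$, there are $2^d$ models such that every estimator has $\mathbf E\,R_H\ge d\,\Gamma/(40N)$ on some well-specified instance satisfying A1.*

*c) There is an $\varepsilon>0$, independent of $N$ and $\eta$, with the following property. For every $N$, there are two models such that every estimator has $\mathbf E\,R\ge\Gamma\varepsilon-\eta$ on some instance satisfying A1 and $\min_\theta R(q_\theta)\le\varepsilon+\eta$.*

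*d) For every $N\ge Cm$, there are two models such that every estimator has $\mathbf E\,R_H\ge C(m-1)/(80N)$ on some well-specified instance satisfying A2.*

*Sketch of proof.* On the ring, the Bayes risk is $\Gamma$ times the information carried by one more sequence, which gives *a*. Parts *b* and *d* use two-point comparisons. For *c*, we hide the link between the gate and the states before it, in the spirit of [6, 12]. ∎

By Theorem 2 and part *a*, the worst-case cumulative risk over well-specified classes of $M$ models under A1 is **exactly $\Gamma\log M$**. By part *c*, the optimal factor on the approximation error is **exactly $\Gamma$**. Part *b* matches Theorems 2 and 5*a* up to constants at each large enough sample size. Part *d* shows that, for $m\ge2$, the product $Cm$ in Theorem 4 is necessary.

The ring also shows why we depart from TCSR. Take $L=1$, $K=3$ and $\lambda=1$. Let the truth be $\beta=1/2$ and the class be $\beta\in\{1/2,3/4\}$. Start TCSR at $3/4$, with infinite data, and write $\mathrm{kl}$ for the Bernoulli KL divergence. The excess cross-entropy of staying is $\frac13\mathrm{kl}(\frac12\|\frac34)<0.05$. That of moving to the truth is $\frac23\mathrm{kl}(\frac34\|\frac12)>0.08$. TCSR therefore never moves.

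## 5 Conclusion & future work

Temporal consistency can replace long follow-up without structural assumptions on the model class. Under A1, the guarantee of Bayesian prediction carries over at a price of $\Gamma$, which is $K/L$ in steady state, and this price is optimal in the worst case.

Our results are statistical. For continuous parameters, Algorithm 1 requires integration over the weights, and we do not show that this can be done efficiently. The results under A2 require a finite, well-specified class, and we do not treat dropout during the window. Removing these restrictions, and extending the rule to problems with actions, are natural next steps.

## A Proofs

### A.1 The Bayes rule

**Proof of Proposition 1.** The multiplier in Line 4 equals $(1-\sum_ja_j)+\sum_ja_jZ_j$. It is a convex combination of positive numbers, hence positive. Each target sums to one, so (3) gives

$$\int a_j\,(Z_j-1)\,dw_n=\sum_y\frac{\overleftarrow r^{\,n}_j(y|s)}{r^n_j(y|x_0)}\int a_j\,\big[q_{\theta,j}(y|x_0)-r^n_j(y|x_0)\big]\,dw_n=0.$$

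Thus $w_{n+1}$ is a probability measure.

Now condition on $s_1,\dots,s_n$, which fixes $a^n$ and $r^n$, and write $s=s_{n+1}$. By concavity, the logarithm of the multiplier is at least $\sum_ja_j\log Z_j$.

Let $u=\overleftarrow q^{\,\star}_j(\cdot|s)$ and $v=\overleftarrow r^{\,n}_j(\cdot|s)$. Since $r^n$ is positive, $u(y)>0$ implies $v(y)>0$. Dropping the terms of (2) with $u(y)=0$ and applying Jensen's inequality,

$$\log Z_j\ \ge\ \log\sum_{y:\,u(y)>0}u(y)\,\frac{v(y)\,q_{\theta,j}(y|x_0)}{u(y)\,r^n_j(y|x_0)}\ \ge\ \sum_yu(y)\log\frac{q_{\theta,j}(y|x_0)}{r^n_j(y|x_0)}-\mathrm{KL}[u\|v].$$

Take expectations given $x_0=x$. By (1), the first term on the right has mean

$$\sum_yq^\star_j(y|x)\log\frac{q_{\theta,j}(y|x)}{r^n_j(y|x)}=D^n_j(x)-e_{\theta,j}(x).$$

By the definition of the targets, $\mathrm{KL}[u\|v]=\mathbf 1\{T>L\}\,D^n_{j-1}(x_L)$, whose mean is $PD^n_{j-1}(x)$. Multiplying by $\mu(x)a^n_j(\theta,x)$ and summing over $x$, $j$ and $n$ proves (4). ∎

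**Proof of Theorem 2.** By A1, $D^n_{j-1}\ge0$ and $D^n_0=0$,

$$\sum_{j=1}^m\frac{\lambda^{m-j}}\Gamma\big[\mu D^n_j-\mu PD^n_{j-1}\big]\ \ge\ \frac1\Gamma\sum_{j=1}^m\big[\lambda^{m-j}\mu D^n_j-\lambda^{m-j+1}\mu D^n_{j-1}\big]=\frac{R(r^n_m)}\Gamma.$$

Merging outcomes cannot increase KL divergence, so $\mu e_{\theta,j}\le R(q_\theta)$. The stakes sum to one, and (4) becomes

$$\frac1\Gamma\sum_{n<N}\mathbf E\,R(r^n_m)\le N\,R(q_\theta)+\mathbf E\log W(\theta).\tag{6}$$

Take any $\rho$ for which the objective defining $\mathcal B_N$ is finite. Since $\int W\,dw_0=1$, Jensen's inequality gives, for every dataset,

$$\int\log W\,d\rho-\mathrm{KL}[\rho\|w_0]=\int\log\frac{W}{d\rho/dw_0}\,d\rho\le\log\int W\,dw_0=0.$$

There are finitely many datasets, and on each of them $W$ is bounded above. We may therefore integrate (6) against $\rho$ and exchange the integral with the expectation. This proves the second inequality of the theorem. The first follows from convexity of $R$. For the last claim, take $\rho$ to be a point mass. ∎

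**Proof of Corollary 3.** *a)* The log-probability of an outcome is a sum of at most $K$ terms, each 1-Lipschitz in one hazard log-odds. Hence $R(q_\theta)$ is $GK$-Lipschitz in $\theta$. Let $\bar\theta$ minimize it, and let $t=1/(1+2GKN)$. Take $\rho$ uniform on the ball of radius $t$ centered at $(1-t)\bar\theta$. This ball lies in the unit ball and within distance $2t$ of $\bar\theta$. So $\mathrm{KL}[\rho\|w_0]=d\log(1/t)$ and $\int R\,d\rho\le R(q_{\bar\theta})+1/N$.

*b)* By A1, $\mu-\mu P$ is nonnegative, and its total mass is $\kappa$. For mixture forecasts, $r^n_{m-1}$ is obtained from $r^n_m$ by merging outcomes, so $D^n_{m-1}\le D^n_m$. Therefore

$$\mu D^n_m-\mu PD^n_{m-1}\ge\kappa\,\nu D^n_m.$$

This gives (6) with left side $\kappa\sum_n\mathbf E\,\nu D^n_m$, and the rest of the proof of Theorem 2 applies. ∎

**Proof of Theorem 4.** A continuous convex–concave function on a product of compact convex sets has a saddle point [13]. This applies to (5), which is continuous because the models are positive.

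Fix a saddle point. If $\sum_\theta w_n(\theta)\nu_{\theta,j}(x)>0$, the unique minimizing $r_j(\cdot|x)$ is the average of the $q_{\theta,j}(\cdot|x)$ with weights proportional to $w_n(\theta)\nu_{\theta,j}(x)$. This is (3). If the sum is zero, (3) is trivial. The stakes are admissible because $a_j\le1/m$.

Let $\theta^\star$ index the true model. Its weight is positive, so $\nu_{\theta^\star,j}$ maximizes its own term in (5). That is, $\nu_{\theta^\star,j}D^n_j=\|D^n_j\|_C$.

If $\mu(x)>0$, then $P(x,\cdot)$ has mass at most one and is bounded by $C\mu$, whose mass is at least one. It can therefore be increased to a probability distribution bounded by $C\mu$. Hence $PD^n_{j-1}(x)\le\|D^n_{j-1}\|_C$.

Finally, $e_{\theta^\star,j}=0$ and $W(\theta^\star)\le M$. So (4) gives

$$\log M\ \ge\ \frac1{Cm}\sum_{n<N}\mathbf E\sum_{j=1}^m\big(\|D^n_j\|_C-\|D^n_{j-1}\|_C\big)=\frac1{Cm}\sum_{n<N}\mathbf E\,\|D^n_m\|_C.$$

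The claim follows because KL divergence is convex and $\|\cdot\|_C$ is monotone and convex. ∎

### A.2 The tournament

For two models $q,q'$ and a sequence $s$, define

$$U=\sum_y\overleftarrow q^{\,\prime}_j(y|s)\sqrt{\frac{q_j(y|x_0)}{q'_j(y|x_0)}},\qquad U'=\sum_y\overleftarrow q_j(y|s)\sqrt{\frac{q'_j(y|x_0)}{q_j(y|x_0)}},$$

$$A=\sum_y\sqrt{\overleftarrow q_j(y|s)\,\overleftarrow q^{\,\prime}_j(y|s)}\ \in(0,1],\qquad \Lambda_j(q,q';s)=(U/U')^{A/2}.$$

Let $H_j(x)=H(q_j(\cdot|x),q'_j(\cdot|x))$, so that $H_0=0$.

Under A1, set $b=1$. Under A2, set $b=\lceil C\log(m+1)\rceil$ and $\lambda=1+1/m$, so that $\Gamma=m[(1+1/m)^m-1]\le2m$. The procedure is as follows.

1. Split the data into $N'=\lfloor N/b\rfloor$ batches of size $b$. Give each batch an independent index $j$, drawn with probabilities $\lambda^{m-j}/\Gamma$.
2. For each pair $(q,q')$, select from each batch the sequence with the largest $H_j(x_0)$, breaking ties by position. Let $S(q,q')$ be the sum of $\log\Lambda_j(q,q';s)$ over the selected sequences.
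3. Return $\hat q\in\arg\min_q\max_{q'}S(q',q)$.

The selection is symmetric in the pair, so $S(q,q')=-S(q',q)$.

**Proof of Theorem 5.** Fix $q$ and take $q'=q^\star$. Cauchy–Schwarz gives $UU'\ge A^2$, so $\sqrt{U/U'}\le U/A$. Since $z^A\le1+A(z-1)$ for $z\ge0$, we obtain $\Lambda_j\le1+U-A$.

By (1), $\mathbf E[U\mid x_0=x]=1-H_j(x)$. By the definition of the targets, $\mathbf E[A\mid x_0=x]=1-PH_{j-1}(x)$. Hence

$$\mathbf E[\Lambda_j\mid x_0=x]\le1-H_j(x)+PH_{j-1}(x).\tag{7}$$

For $f\ge0$, let $[f]$ be the expected maximum of $f$ over $b$ independent draws from $\mu$. Given the batch's index $j$, let $\tilde x$ be the selected initial state. Then $\mathbf E\,H_j(\tilde x)=[H_j]$. We claim that $\mathbf E\,Pf(\tilde x)\le\lambda[f]$ for all $f\ge0$.

Under A1 this is the assumption itself. Under A2, fix $t\ge0$ and let $u=\mu\{f>t\}$. For $\mu(x)>0$ we have $P(x,\{f>t\})\le\min\{1,Cu\}$. The maximum over a batch exceeds $t$ with probability

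$$1-(1-u)^b\ \ge\ 1-e^{-bu}\ \ge\ (1-e^{-b/C})\min\{1,Cu\}\ \ge\ \frac{\min\{1,Cu\}}{\lambda}.$$

The middle inequality holds because $u\mapsto1-e^{-bu}$ is concave and increasing. Integrating over $t$ proves the claim.

Selection depends only on initial states, so (7) applies to the selected sequence. Averaging over $j$, the mean of $\Lambda_j$ for one batch is at most

$$1-\sum_{j=1}^m\frac{\lambda^{m-j}}\Gamma\big([H_j]-\lambda[H_{j-1}]\big)=1-\frac{[H_m]}\Gamma\le e^{-R_H(q)/\Gamma}.$$

Let $\ell=\log(M/\delta)$. By independence, Markov's inequality and a union bound, with probability at least $1-\delta$,

$$S(q,q^\star)\le\ell-N'R_H(q)/\Gamma\qquad\text{for all }q.$$

On this event, $S(q^\star,\hat q)\le\max_qS(q,\hat q)\le\max_qS(q,q^\star)\le\ell$. By antisymmetry,

$$-\ell\le S(\hat q,q^\star)\le\ell-N'R_H(\hat q)/\Gamma.$$

So $R_H(\hat q)\le2\Gamma\ell/N'$. In case *a*, $N'=N$. In case *b*, $N'\ge N/(2b)$ and $\Gamma\le2m$. ∎

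### A.3 Lower bounds

**Proof of Theorem 6.** In each part, we bound the Bayes risk under a uniform prior on finitely many chains with a common $\mu$. In *a*, *b* and *d*, the class consists of the survival distributions of these chains. We allow outcomes of probability zero at first, and remove them at the end.

*The ring.* For $1\le i<m$, we have $\mu P((i-1)L)=\lambda^i/\Gamma=\lambda\mu((i-1)L)$. Also $\mu P((m-1)L)=\beta/\Gamma\le\lambda\mu((m-1)L)$, and $\mu P$ vanishes elsewhere. So A1 holds. From state $i$, the horizon-$K$ outcome is $K+1$ with probability $\beta$ and $i+1$ otherwise. A sequence that starts at the gate reveals one Bernoulli($\beta$) variable. Any other sampled sequence is determined by its initial state.

*A two-point bound.* Suppose that two chains give laws of the data within total variation $1/2$. Suppose also that, at a state $x$, one chain has a deterministic outcome to which the other gives probability at most $1-p$. Then $H$ between the two outcome distributions is at least $1-\sqrt{1-p}\ge p/2$. Since $\sqrt H$ is a metric, the two errors of any prediction at $x$ sum to at least $p/4$. The two laws of the data share mass at least $1/2$. So the expected error at $x$, averaged over the two chains, is at least $p/16$.

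*Part a.* Let $\beta$ be uniform on $M$ distinct values in $(0,\beta_0)$, and let $\xi$ be a fresh Bernoulli($\beta$) variable. The posterior predictive distribution minimizes expected KL error. So the Bayes risk after $n$ sequences is the mutual information $I(\beta;\xi\mid s_1,\dots,s_n)$. A sequence starts at the gate with probability $1/\Gamma$, hence

$$I(\beta;s_{n+1}\mid s_1,\dots,s_n)=\Gamma^{-1}I(\beta;\xi\mid s_1,\dots,s_n).$$

By the chain rule, the cumulative Bayes risk is $\Gamma\,I(\beta;s_1,\dots,s_N)$. By the law of large numbers and Fano's inequality, this tends to $\Gamma\log M$. Fix $N$ for which it exceeds $\Gamma\log M-\eta$.

*Part b.* Take $d$ disjoint rings of equal mass. Draw their parameters independently and uniformly from $\{0,\gamma\}$, where $\gamma=d\Gamma/(2N)\le\beta_0$. Changing one parameter changes the law of a sequence by $\gamma/(d\Gamma)$ in total variation, and the law of the data by at most $1/2$. Conditionally on the other parameters, the two-point bound applies with $p=\gamma$ at every state of that ring. The Bayes risk is therefore at least $\gamma/16=d\Gamma/(32N)$.

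*Part c.* Fix distinct $\beta_+,\beta_-\in(0,\beta_0)$ with mean $\bar\beta$. Let

$$J=\tfrac12\big[\mathrm{kl}(\beta_+\|\bar\beta)+\mathrm{kl}(\beta_-\|\bar\beta)\big],\qquad\varepsilon=J/\Gamma.$$

Take two rings of equal mass, labeled $o=\pm$. Split each gate into $B$ states of equal mass, and let a transition into a gate choose uniformly among them. For an unknown sign $\sigma$, the gate states of ring $o$ have survival probability $\beta_{\sigma o}$. Survivors continue in a uniformly chosen ring. A1 holds by the same calculation as before. The prior draws $\sigma$ uniformly, and permutes the names of the $2B$ gate states uniformly.

Let the model $q^\sigma$ be exact for sign $\sigma$ at all non-gate states, and let it use $\bar\beta$ at gate states. Neither model depends on the permutation. Under sign $\sigma$, we have $R(q^\sigma)=J/\Gamma=\varepsilon$.

Draw a test state $x\sim\mu$, and let $\zeta$ be $\sigma$ times the label of its ring. The outcome from $x$ is a relabeled Bernoulli($\beta_\zeta$) variable.

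Suppose first that all gate names are erased from the data and from $x$. A sequence that starts at a gate survives with probability $\bar\beta$ and continues in a uniform ring. Every other sequence is determined by its initial state. So the erased data are independent of $\sigma$. If $x$ is a gate state, its label is moreover an unobserved fair sign. In either case, $\zeta$ is a fair sign independent of the erased observations.

At most $2N+1$ gate states are drawn, so they are all distinct except with probability at most $(2N+1)^2/B$. When they are distinct, the random permutation makes their names a uniform tuple of distinct names, whatever the underlying states and $\sigma$. Hence, as $B\to\infty$, the joint law of $\zeta$ and the observations approaches a product law in total variation. The posterior probability that $\zeta=+$ therefore tends to $1/2$ in probability.

The conditional Bayes risk is a bounded continuous function of that posterior probability, and equals $J$ at $1/2$. So the Bayes risk exceeds $J-\eta=\Gamma\varepsilon-\eta$ for large $B$.

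*Part d.* Take states $u$ and $v$ with $\mu(u)=1/C$ and $\mu(v)=1-1/C$. From $v$, a deterministic path reaches $u$ in exactly $L$ steps. At $u$, the event occurs with probability $h$ per step, and otherwise the chain stays at $u$. A2 holds, because survivors are at $u$ after $L$ steps.

Let $h\in\{0,\gamma\}$ with $\gamma=C/(2NL)$. The two laws of the data are within total variation $NL\gamma/C=1/2$. Under $h=0$, the event never occurs. Under $h=\gamma$, it occurs by the horizon, from either $u$ or $v$, with probability at least

$$1-(1-\gamma)^{(m-1)L}\ \ge\ \frac{(m-1)L\gamma}{2}=\frac{C(m-1)}{4N},$$

where we used $(m-1)L\gamma\le1$. The two-point bound gives Bayes risk at least $C(m-1)/(64N)$.

*Positivity.* In *c*, mix each model with a small multiple of the uniform distribution. This increases its error by at most $\eta$.

In *a*, *b* and *d*, add an independent event probability $t>0$ at every step, and in *b* also replace the parameter $0$ by $t$. All outcomes then have positive probability. For small $t$, A1 or A2 still holds, because the added events only decrease $P$.

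For fixed $N$, the Bayes risks are continuous at $t=0$. The KL risk is a conditional mutual information of finite-valued variables, and the Hellinger risk is a minimum of a jointly continuous function over a compact set. The bounds proved above have slack relative to those stated, so the stated bounds hold for small $t$. ∎
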